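# A Robust GCV Discrepancy Principle for Nonlinear Inverse Problems with General Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_\rho$ be the global least squares solution, under the constraint $J(f)\le\rho$, of an inverse problem with data $y=F(f^\dagger)+\varepsilon\in\mathbb R^n$. The map $F$ and the penalty $J$ are arbitrary, apart from a condition that ensures minimizers exist. The errors may be dependent, but must be dominated by white normal noise in the convex order. Their level is unknown: we only need a lower bound $\gamma$, valid with high probability, for the ratio of their mean square to the dominating variance.

We show that the minimum *value* of a criterion of robust GCV type is an upper confidence bound for the realized noise level, and we use this bound in the discrepancy principle. For every $n$, the resulting solution satisfies $J(\hat f)\le J(f^\dagger)$ with high probability. Suppose also that the best $f_\rho$ removes all but a small fixed fraction of white noise at the dominating level and all higher levels, and that $n$ is not too small. Then the loss of $\hat f$ (prediction error plus overfit) is at most a constant times the median loss of the best $f_\rho$ at a noise level larger by a constant factor, plus a term of order $1/n$. The constants do not depend on $F$, $J$, $f^\dagger$ or $n$. For convex problems with white normal errors, the noise level need not be increased. We deduce convergence and convergence rates in the solution space, and show by examples that the restrictions on the loss and the noise cannot simply be dropped.

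*Subject Classifications:* AMS(2020) 65J20, 65J15, 62G08

## 1 Introduction

Many inverse problems require an element $f^\dagger$ of a set $X$ to be estimated from data $y=F(f^\dagger)+\varepsilon$, where $F:X\to\mathbb R^n$ is known and $\varepsilon$ is random. For example, $F(f)$ may consist of point values of the solution of a differential equation with coefficient $f$. We write $\langle u,v\rangle=n^{-1}\sum u_iv_i$ and $|u|^2=\langle u,u\rangle$, and call $\hat\sigma=|\varepsilon|$ the realized noise level.

Given a penalty $J:X\to[0,\infty]$, a regularized solution $f_\rho$ is a solution of
$$\text{minimize}\quad |y-F(f)|^2\quad\text{subject to}\quad J(f)\le\rho. \tag{1.1}$$
Every minimizer of the Tikhonov functional $|y-F(f)|^2+\lambda J(f)$ is of this form. The penalty could be a Sobolev norm or total variation, or a nonconvex quantity such as the number of jumps or the rank.

If $\hat\sigma$ were known, one could follow Morozov [22, 10] and take the smallest $\rho$ with $|y-F(f_\rho)|\le\hat\sigma$. This guarantees $J(f_\rho)\le J(f^\dagger)$, so a stability estimate will convert a small prediction error into a small error in the solution. However, even a known error variance $\sigma^2$ determines $\hat\sigma^2$ only to order $\sigma^2n^{-1/2}$. This is often much larger than the attainable prediction error, and the discrepancy principle then loses accuracy (see [3]). Generalized cross-validation (GCV) [26] needs no noise level, but it sometimes undersmooths badly. Lukas [19, 20] introduced the robust GCV methods to obtain both accuracy and reliability. His accuracy results are asymptotic and concern linear $F$ and quadratic $J$.

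Our starting point is Theorem 4.1 in [20], which builds on a result of Gu [11]. It says that the suitably scaled robust GCV function equals $\hat\sigma^2$ plus a robustified prediction error, up to smaller terms. The shift is the realized value $\hat\sigma^2$ rather than $\sigma^2$, and the excess is positive. This suggests that the minimum value of the function, which is normally discarded, is just what the discrepancy principle needs. We show that this idea works without linearity, convexity, differentiability or independence. The trace of the influence matrix is replaced by the fraction of synthetic noise that (1.1) absorbs.

To state the main result, let $\overline R$ be the prediction error plus the amount by which the mean square residual falls below $\hat\sigma^2$. Let $m(t)$ be the median of $\inf_\rho\overline R(f_\rho)$ under independent $N(0,t^2)$ errors, and let $\ell=\log(14/\alpha)$. If the errors are independent $N(0,\sigma^2)$ with $\sigma$ unknown, then with probability at least $1-\alpha-2e^{-n/11}$ our estimate satisfies
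$$J(\hat f)\le J(f^\dagger)\qquad\text{and}\qquad \overline R(\hat f)\le C\,\big[m(K\sigma)+\sigma^2\ell/n\big]. \tag{1.2}$$
The first inequality needs only the existence assumption of Section 2. The second also needs $m(t)+t^2\ell/n\le ct^2$ for all $t\ge\sigma$. Here $c$, $C$ and $K$ are absolute constants. The comparison is with the loss actually attained by the best parameter, and there is no factor of $\log n$.

For linear problems with white noise, spectral methods that do not need the noise level are analysed in [14, 15]. For nonlinear problems, statistical convergence rates are known for a priori choices and for balancing rules that use the noise level [28, 29]. The heuristic rule in [16] covers nonlinear problems with convex penalties, but its bounds are in terms of $|\varepsilon|$, which does not tend to 0 as $n\to\infty$. The discrepancy rule in [23] takes a bound on the statistical error as an input. The property $J(\hat f)\le J(f^\dagger)$ is known for wavelet thresholding [7] and multiresolution constraints [8], which rely on a dictionary suited to the problem. We know of no earlier result like (1.2) for general $F$ and $J$.

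The proofs borrow ideas from model selection. Penalties based on local complexity are studied in [21, 17, 2], and selection with unknown variance in [1]. Our complexity is a Gaussian form of the offset complexity in [18]. Refitting to synthetic data is used in [9, 27], and for convex constraints the error of least squares is characterized by local complexity in [6].

Section 2 introduces the loss functions. Section 3 defines the method and proves its reliability (Theorem 3.1). In Section 4 we bound its loss above by a robust risk (Theorem 4.1) and bound the loss of every parameter choice below by the same robust risk (Theorem 4.2). Together these give (1.2) and its extension to dependent errors (Theorem 4.3). Section 5 gives error bounds in the solution space, followed by counterexamples.

The results are theoretical. They assume global minimizers and exact evaluation of an expectation, and the constants are too conservative for direct use with small samples.

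## 2 The regularized solution and loss functions

The following is assumed throughout.

**Assumption A.** $J$ takes the value 0, and the set $\{(F(f),\rho):J(f)\le\rho<\infty\}$ is closed in $\mathbb R^{n+1}$.

After subtracting $\min J$, this holds if the sublevel sets of $J$ are compact in a metric for which $F$ is continuous on them. We allow $J(f^\dagger)=\infty$.

For $\rho\ge0$ let $C_\rho=\{F(f):J(f)\le\rho\}$. These sets are nonempty, closed and increasing in $\rho$. Hence (1.1) has a solution, and $f_\rho$ denotes any one. Let $D(\rho)=|y-F(f_\rho)|^2$. By Assumption A and the compactness of balls in $\mathbb R^n$, any nonempty set of the form $\{\rho:D(\rho)\le a\}$ has a smallest element.

With $g^\dagger=F(f^\dagger)$, define the prediction error and the robustified loss by
$$R(f)=|F(f)-g^\dagger|^2,\qquad \overline R(f)=R(f)+\big(\hat\sigma^2-|y-F(f)|^2\big)_+ .$$
Like the robustified loss in [20], $\overline R$ charges extra for fitting the noise. Let $\overline R_{\min}$ be the infimum of $\overline R$ over all solutions of (1.1) for all $\rho$. Since $\overline R(f_\rho)=R(f_\rho)$ when $D(\rho)\ge\hat\sigma^2$, the benchmark $\overline R_{\min}$ is at most the prediction error at any solution of the ideal discrepancy equation $D(\rho)=\hat\sigma^2$.

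Let $\xi\sim N(0,I_n)$. For $w,e\in\mathbb R^n$ and $t\ge0$ define
$$Z(w,\rho,e)=\sup_{z\in C_\rho}\{2\langle e,z-w\rangle-|z-w|^2\}=|e|^2-\min_{z\in C_\rho}|w+e-z|^2$$
and $N(w,\rho,t)=E\,Z(w,\rho,t\xi)$. Thus $N$ is found by solving (1.1) with the synthetic data $w+t\xi$. For $w\in C_\rho$, the ratio $N/t^2\in[0,1]$ is the fraction of the synthetic noise that is absorbed by the fit. If $C_\rho$ is a subspace of dimension $k$, this ratio is $k/n$, the normalized trace of the influence matrix.

Both $Z$ and $N$ are nondecreasing in $\rho$, and $Z$ is finite and convex in $e$. If $w\in C_\rho$, then $N$ is convex in $t$, nonnegative and zero at $t=0$, so it is nondecreasing in $t$. Since $|z-w'|^2\ge\frac12|z-w|^2-|w-w'|^2$ and $E\langle\xi,w-w'\rangle=0$, we also have
$$N(w',\rho,t)\le\tfrac12N(w,\rho,2t)+|w-w'|^2\qquad\text{for all }w,w'\in\mathbb R^n. \tag{2.1}$$

We will use the dual form of Talagrand's transportation inequality, due to Bobkov and Götze [4]. It states that if $E|u(\xi)|<\infty$ and $\tilde u(a)=\inf_b\{u(b)+\frac12\|a-b\|^2\}$, with $\|\cdot\|$ the Euclidean norm, then
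$$E\exp\tilde u(\xi)\le\exp Eu(\xi). \tag{2.2}$$
The first inequality below is of Tsirelson–Vitale type [24].

**Lemma 2.1** *Fix $w$ and $\rho$ and omit them from the notation. If $0<t<t'$ and $\theta=n(1/t-1/t')/2$, then*
$$E\,e^{\theta Z(t\xi)/t}\le e^{\theta N(t')/t'}\qquad\text{and}\qquad E\,e^{-\theta Z(t'\xi)/t'}\le e^{-\theta N(t)/t}.$$

*Proof.* For $h\in C_\rho-w$ let $v_h=2\theta h/n$. For any $s>0$,
$$\theta Z(sb)/s=\sup_h\{v_h^Tb-\theta|h|^2/s\}.$$
The operation $u\mapsto\tilde u$ lowers an affine function with gradient $\pm v_h$ by $\frac12\|v_h\|^2=\theta(1/t-1/t')|h|^2$. If $u(b)=\theta Z(t'b)/t'$, then interchanging the infimum and supremum gives $\tilde u(a)\ge\theta Z(ta)/t$. If $u(b)=-\theta Z(tb)/t$, then interchanging two infima gives $\tilde u(a)=-\theta Z(t'a)/t'$. Apply (2.2) in each case. $\square$

## 3 Robust GCV discrepancy method

Choose $\alpha\in(0,1)$ and a robustness parameter $\gamma\in(0,1]$, and let $\ell=\log(14/\alpha)$ and $\kappa=12/\sqrt\gamma$. Define
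$$H(\rho,t)=N(F(f_\rho),\rho,t)+t^2\ell/n,\qquad M(s)=\inf_{\rho\ge0}\big\{D(\rho)+\tfrac12H(\rho,\kappa s)\big\}.$$
A noise level $s$ is regarded as too large if $s^2>M(s)$, since some $f_\rho$ then fits the data better than its flexibility can explain. The method sets
$$\delta=\sup\{s\ge0:s^2\le M(s)\},\qquad \hat\rho=\min\{\rho\ge0:D(\rho)\le\delta^2\},\qquad \hat f=f_{\hat\rho}. \tag{3.1}$$

To see the connection with GCV, suppose that $N(F(f_\rho),\rho,t)=t^2\mu(\rho)$, as for subspaces. Then
$$\delta^2=\inf_\rho\frac{D(\rho)}{1-\frac12\kappa^2(\mu(\rho)+\ell/n)},$$
where the infimum is over those $\rho$ for which the denominator is positive. To first order in $\mu$, and apart from the term $\ell/n$, this is the minimum value of a modified GCV function. For linear problems, Theorem 4.2 in [20] relates that function to robust GCV.

The function $M$ is finite and nondecreasing. If $\delta<\infty$, it follows that $M(\delta)\ge\delta^2$. Then $s=M(\delta)^{1/2}$ satisfies $s^2\le M(s)$, so $s\le\delta$. Hence
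$$\delta^2=M(\delta)\qquad\text{if }\delta<\infty. \tag{3.2}$$
Since $H(\rho,t)\ge t^2\ell/n$, this shows that $\hat\rho$ exists when $0<\delta<\infty$. If $\delta=\infty$, then $\hat\rho=0$. In the degenerate case $\delta=0$ we put $\hat\rho=0$.

**Condition C1.** There is a $\tau>0$ such that $E\phi(\varepsilon)\le E\phi(\tau\xi)$ for every convex function $\phi:\mathbb R^n\to\mathbb R$.

The value of $\tau$ is not used by the method. By Jensen's inequality, C1 holds for $N(0,\Sigma)$ errors with $\tau^2$ equal to the largest eigenvalue of $\Sigma$, so correlation and unequal variances are allowed. By the result in [12], it also holds, with $\tau$ an absolute multiple of $\tau_0$, whenever $E\exp(v^T\varepsilon)\le\exp(\tau_0^2\|v\|^2/2)$ for all $v$. Our proofs use only C1.

Define the nonrandom, positive and nondecreasing function
$$B(\rho)=\tfrac14N(g^\dagger,\rho,6\tau)_++24\tau^2\ell/n .$$
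From (2.1), if $J(f)\le\rho$ and $t\ge12\tau$, then
$$B(\rho)\le\tfrac14R(f)+\tfrac16\big[N(F(f),\rho,t)+t^2\ell/n\big]. \tag{3.3}$$

**Lemma 3.1** *Under Condition C1, with probability at least $1-\alpha$,*
$$\tfrac34R(f)-B(\rho)\le|y-F(f)|^2-\hat\sigma^2\le\tfrac54R(f)+B(\rho) \tag{3.4}$$
*for all $\rho\ge0$ and all $f$ with $J(f)\le\rho$.*

*Proof.* Let $\omega=24\tau^2/n$ and $a(\rho)=N(g^\dagger,\rho,6\tau)/(6\omega)$, and define
$$Y_\pm(\rho)=\tfrac14Z(g^\dagger,\rho,\pm4\varepsilon)=\sup_{J(f)\le\rho}\{\pm2\langle\varepsilon,F(f)-g^\dagger\rangle-\tfrac14R(f)\}.$$
Because $|y-F(f)|^2-\hat\sigma^2=R(f)-2\langle\varepsilon,F(f)-g^\dagger\rangle$, it suffices to show that $Y_\pm(\rho)\le B(\rho)$ for all $\rho$.

The function $\exp(Y_\pm/\omega)$ is convex in $\varepsilon$. So C1, the symmetry of $\xi$ and Lemma 2.1 with $t=4\tau$ and $t'=6\tau$ give $E\exp(Y_\pm(\rho)/\omega)\le e^{a(\rho)}$. If $k\ge1$ is an integer and $a(\rho)\le k$, Markov's inequality yields
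$$P\big(Y_\pm(\rho)/\omega>\tfrac32(k-1)+\ell\big)\le e^{3/2-k/2-\ell}.$$
These events increase with $\rho$, so their union over $\{\rho:a(\rho)\le k\}$ obeys the same bound. Summing over $k$ and both signs gives a total probability of at most
$$2e^{3/2}(e^{1/2}-1)^{-1}e^{-\ell}<14e^{-\ell}=\alpha .$$
Outside all these events, given $\rho$, take the least $k\ge1$ with $a(\rho)\le k$. Then $k-1\le a(\rho)_+$, and so $Y_\pm(\rho)\le\omega(\frac32a(\rho)_++\ell)=B(\rho)$. $\square$

Let $\Omega$ be the intersection of the event in Lemma 3.1 with $\{\hat\sigma^2\ge\gamma\tau^2\}$. Then
$$P(\Omega)\ge1-\alpha-P(\hat\sigma^2<\gamma\tau^2),$$
and $\kappa\hat\sigma\ge12\tau$ on $\Omega$. This gives $\gamma$ a definite meaning: it should be a lower bound for $\hat\sigma^2/\tau^2$, a ratio that does not depend on the scale of the errors. For independent $N(0,\sigma^2)$ errors and $\alpha\le1/2$, taking $\gamma$ to be the $\alpha$ quantile of $\chi^2_n/n$ gives $P(\Omega)\ge1-2\alpha$ for every $n$. Stronger correlation calls for smaller $\gamma$.

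**Theorem 3.1** *Suppose that Condition C1 holds, and let $\Delta=\delta^2-\hat\sigma^2$. On $\Omega$ we have the following.*

*(a) $\delta\ge\hat\sigma$ and $J(\hat f)\le J(f^\dagger)$.*

*(b) If $\delta<\infty$, then $\overline R(\hat f)\le2\Delta$, and $J(\hat f)\le J(f)$ for every $f$ with $R(f)\le2\Delta/5$.*

*(c) If $\delta<\infty$, then $\overline R(\hat f)\le H(\rho,\kappa\delta)$ for every finite $\rho\ge J(f^\dagger)$.*

*Proof.* Let $s\ge\hat\sigma$. From (3.3), $\frac12H(\rho,\kappa s)\ge3B(\rho)-\frac34R(f_\rho)$. Adding the lower bound in (3.4), we get
$$D(\rho)+\tfrac12H(\rho,\kappa s)\ge\hat\sigma^2+2B(\rho)\qquad\text{for all }\rho. \tag{3.5}$$
Thus $M(\hat\sigma)\ge\hat\sigma^2$, and so $\delta\ge\hat\sigma>0$. If $J(f^\dagger)<\infty$, then $D(J(f^\dagger))\le\hat\sigma^2\le\delta^2$, so $\hat\rho\le J(f^\dagger)$. This proves (a).

Now let $\delta<\infty$. By (3.2) there are $\rho_k$ with $D(\rho_k)+\frac12H(\rho_k,\kappa\delta)\to\delta^2$. Since $H(\rho_k,\kappa\delta)\ge\kappa^2\delta^2\ell/n$, for large $k$ we have $D(\rho_k)<\delta^2$ and hence $\hat\rho\le\rho_k$. By (3.5) and the monotonicity of $B$, it follows that $B(\hat\rho)\le\Delta/2$. So (3.4) gives
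$$\tfrac34R(f)-\tfrac12\Delta\le|y-F(f)|^2-\hat\sigma^2\le\tfrac54R(f)+\tfrac12\Delta\qquad\text{if }J(f)\le\hat\rho. \tag{3.6}$$
For $f=\hat f$ the middle term is at most $\Delta$, so $R(\hat f)\le2\Delta$. If the middle term is nonnegative, then $\overline R(\hat f)=R(\hat f)$. Otherwise $\overline R(\hat f)\le\frac14R(\hat f)+\frac12\Delta\le\Delta$.

If some $f$ had $R(f)\le2\Delta/5$ and $J(f)<\hat\rho$, then (3.6) would give $D(J(f))\le\delta^2$, contradicting (3.1). This proves (b).

Finally, if $\rho\ge J(f^\dagger)$, then $D(\rho)\le\hat\sigma^2$, and (3.2) gives $\Delta\le\frac12H(\rho,\kappa\delta)$. So (c) follows from (b). $\square$

Part (b) supplies the two inequalities on which deterministic analyses of the discrepancy principle are based. The effective noise level in them is $\Delta^{1/2}$, which can be far smaller than $\hat\sigma$. Part (c) turns any prior bound on $J(f^\dagger)$ into an error bound determined by the data.

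## 4 Accuracy of the method

### 4.1 Comparison with the robust risk

Define the minimal robust risk at noise level $t$ by
$$Q(t)=\inf_{J(f)<\infty}\big\{R(f)+N(F(f),J(f),t)\big\},$$
and let $Q_\ell(t)=Q(t)+t^2\ell/n$. Both are nondecreasing in $t$. For nested subspaces, $Q(t)$ is the infimum over the dimension $k$ of the squared bias plus $t^2k/n$. In that case $\gamma Q(\sigma/\sqrt\gamma)$ is the minimum of the robust risk defined in [20].

**Condition C2.** $Q_\ell(t)\le t^2/(48\kappa^2)$ for all $t\ge\tau$.

**Theorem 4.1** *If Conditions C1 and C2 hold, then on $\Omega$ we have $\delta^2\le2\hat\sigma^2$,*
$$0\le\delta^2-\hat\sigma^2\le6\,Q_\ell(3\kappa\hat\sigma)\qquad\text{and}\qquad\overline R(\hat f)\le12\,Q_\ell(3\kappa\hat\sigma).$$

*Proof.* Let $s\ge\hat\sigma$ and $t=\kappa s$. Take any $f$ with $\rho=J(f)<\infty$, and put
$$q=R(f)+N(F(f),\rho,2t)+4t^2\ell/n .$$
By (3.3), $B(\rho)\le q/4$. The upper bound in (3.4) then gives
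$$D(\rho)\le|y-F(f)|^2\le\hat\sigma^2+\tfrac32q .$$
The lower bound in (3.4), applied to $f_\rho$, now gives $R(f_\rho)\le\frac73q$. Hence $|F(f_\rho)-F(f)|^2\le2R(f_\rho)+2R(f)\le7q$, and (2.1) yields $H(\rho,t)\le\frac12q+7q$. Therefore $M(s)\le\hat\sigma^2+6q$. Taking the infimum over $f$, we obtain
$$M(s)\le\hat\sigma^2+6\,Q_\ell(2\kappa s)\qquad\text{for all }s\ge\hat\sigma. \tag{4.1}$$
By C2 the right-hand side is at most $\hat\sigma^2+s^2/2$, so $\delta^2\le2\hat\sigma^2$. Now put $s=\delta$ in (4.1) and use (3.2) and $2\delta\le3\hat\sigma$. The remaining claims follow from Theorem 3.1. $\square$

### 4.2 Comparison with the best parameter

The next result shows that $Q$ is not merely an upper bound. With a smaller argument, it bounds the loss of all regularized solutions from below, even if $\rho$ is chosen with knowledge of $f^\dagger$ and $\varepsilon$.

**Theorem 4.2** *Suppose the errors are independent $N(0,t^2)$, and let $v>0$. With probability at least $1-e^{-v}$,*
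$$Q(t/4)\le4\overline R_{\min}+t^2v/n .$$

*Proof.* Write $Q=Q(t/4)$ and $b(\rho)=N(g^\dagger,\rho,t/2)$. By (2.1), every solution $f_\rho$ satisfies
$$Q\le R(f_\rho)+N(F(f_\rho),\rho,t/4)\le2R(f_\rho)+\tfrac12b(\rho).$$
So $\overline R(f_\rho)\ge Q/4$ whenever $b(\rho)<Q$.

Suppose instead that $b(\rho)\ge Q$. We have $\hat\sigma^2-D(\rho)=Z(g^\dagger,\rho,\varepsilon)$. The second inequality in Lemma 2.1, with levels $t/2$ and $t$, gives
$$E\exp\big(-n(\hat\sigma^2-D(\rho))/(2t^2)\big)\le\exp(-nQ/t^2).$$
By Markov's inequality,
$$P\big(\hat\sigma^2-D(\rho)<2(Q-t^2v/n)\big)\le e^{-v}.$$
These events increase as $\rho$ decreases, so their union over $\{\rho:b(\rho)\ge Q\}$ also has probability at most $e^{-v}$. Outside this union, $\overline R(f_\rho)\ge2(Q-t^2v/n)_+$ for all such $\rho$. In both cases $4\overline R(f_\rho)\ge Q-t^2v/n$. $\square$

Let $m(t)=\inf\{a:P(\overline R_{\min}\le a)\ge1/2\}$, computed under independent $N(0,t^2)$ errors (with outer probability if necessary).

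**Condition C3.** $m(t)+t^2\ell/n\le2^{-19}\gamma\,t^2$ for all $t\ge\tau$.

The raw data have mean square error $t^2$. So C3 says that the best regularized solution improves on the data by a fixed factor, and that $\ell/n$ is small.

**Theorem 4.3** *Suppose that Conditions C1 and C3 hold. With probability at least $1-\alpha-P(\hat\sigma^2<\gamma\tau^2)$, we have $J(\hat f)\le J(f^\dagger)$ and*
$$\overline R(\hat f)\le48\,\big[m(t)+t^2\ell/n\big]\qquad\text{for every }t\ge144\,\hat\sigma/\sqrt\gamma .$$

*Proof.* Since $e^{-1}<1/2$, Theorem 4.2 with $v=1$ gives $Q(t/4)\le4m(t)+t^2/n$ for all $t>0$. As $\ell>1$, it follows that
$$Q_\ell(t/4)\le4\,[m(t)+t^2\ell/n]. \tag{4.2}$$
Together with C3, this gives $Q_\ell(t)\le2^{-13}\gamma t^2$ for $t\ge\tau$. Since $48\kappa^2=6912/\gamma$, Condition C2 holds. If $t\ge144\hat\sigma/\sqrt\gamma$, then $3\kappa\hat\sigma\le t/4$. The result follows from Theorems 3.1 and 4.1, the monotonicity of $Q_\ell$ and (4.2). $\square$

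By the *white noise case* we mean that the errors are independent $N(0,\sigma^2)$, with $\tau=\sigma$ and $\gamma=1/2$. Chernoff's bound for $\chi_n^2$ shows that $\sigma^2/2\le\hat\sigma^2\le2\sigma^2$ with probability at least $1-2e^{-n/11}$. On this event $3\kappa\hat\sigma\le72\sigma$, and Theorem 4.3 gives (1.2) with $K=288$ and $c=2^{-20}$.

For convex problems the comparison can be made with the same data.

**Corollary 4.1** *In the white noise case, suppose every $C_\rho$ is convex, and let $L=\overline R_{\min}+\sigma^2\ell/n$. There is an absolute constant $C$ such that, with probability at least $1-2\alpha-2e^{-n/11}$,*
$$L\le2^{-20}\sigma^2\qquad\text{implies}\qquad\overline R(\hat f)\le CL .$$

*Proof.* For $w\in C_\rho$, the ratio $N(w,\rho,t)/t^2$ is the expected supremum of $2\langle\xi,h\rangle-|h|^2$ over $h\in(C_\rho-w)/t$. By convexity this set shrinks as $t$ grows. Hence $Q_\ell(t)/t^2$ is nonincreasing. Theorem 4.2 with $v=\ell$ gives $Q_\ell(\sigma/4)\le4L$ with probability at least $1-\alpha$. Then $Q_\ell(t)\le64Lt^2/\sigma^2$ for all $t\ge\sigma$. If $L\le2^{-20}\sigma^2$, this implies C2, and Theorem 4.1 applies. $\square$

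## 5 Applications and counterexamples

### 5.1 Error in the solution space

The first application needs only uniqueness and compactness. Let $G$ map $X$ into the space $C(T)$ of continuous functions on a compact metric space $T$, and let $F(f)=(G(f)(x_i))_{i=1}^n$. Suppose the empirical measures of the points $x_i$ converge weakly to a measure $\pi$ with support $T$.

**Corollary 5.1** *Suppose $X$ is a metric space, the sublevel sets of $J$ are compact, $G$ is continuous and injective on each of them, and $J(f^\dagger)<\infty$. In the white noise case with $\sigma$ fixed and $\alpha=1/n$, we have $\hat f\to f^\dagger$ and $J(\hat f)\to J(f^\dagger)$ in probability.*

*Proof.* Let $X_0=\{f:J(f)\le J(f^\dagger)\}$ and $w_n=E\sup_{X_0}\langle\xi,F(f)-g^\dagger\rangle$. The set $G(X_0)$ is compact in $C(T)$. A finite $\eta$-net gives $w_n\le\eta+O(n^{-1/2})$ for each $\eta>0$, so $w_n\to0$. Since $Q(t)\le2tw_n$, Condition C2 holds for large $n$. By Theorems 3.1 and 4.1, $P(\hat f\in X_0)\to1$ and $R(\hat f)\to0$ in probability.

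By compactness, $R(f)$ converges to $\|G(f)-G(f^\dagger)\|^2_{L^2(\pi)}$ uniformly on $X_0$. Also $G:X_0\to L^2(\pi)$ has a continuous inverse on its range. So $\hat f\to f^\dagger$. The last claim follows from $J(\hat f)\le J(f^\dagger)$ and the lower semicontinuity of $J$. $\square$

For rates we return to general $F$. Let $d(f)\ge0$ be any measure of the error of $f$, and suppose that $J(f^\dagger)<\infty$ and
$$d(f)\le\varphi(R(f))\qquad\text{whenever }J(f)\le J(f^\dagger). \tag{5.1}$$
This is a conditional stability estimate. It is implied by a variational source condition $d(f)\le J(f)-J(f^\dagger)+\varphi(R(f))$. Define
$$\psi(\lambda)=\sup_{u\ge0}\Big\{\varphi(u)-\frac{u}{2\lambda}\Big\},\qquad \Gamma(\lambda,t)=E\sup_f\big\{2t\langle\xi,F(f)-g^\dagger\rangle-\tfrac12R(f)-\lambda d(f)\big\}.$$
These play the roles of the bias and noise terms in the a priori analysis of Tikhonov regularization (compare Section 2 of [28]). The method (3.1) balances them without knowing $d$, $\varphi$ or the noise level.

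**Corollary 5.2** *Assume Conditions C1 and C2, and let $t=3\kappa\hat\sigma$. On $\Omega$, for every pair $(d,\varphi)$ satisfying (5.1),*
$$d(\hat f)\le\inf_{\lambda>0}\big\{7\psi(\lambda)+6\lambda^{-1}\big[\Gamma(\lambda,t)+t^2\ell/n\big]\big\}.$$

*Proof.* If $J(f)\le J(f^\dagger)$, then $\lambda d(f)\le\lambda\psi(\lambda)+\frac12R(f)$. Hence
$$Q(t)\le N(g^\dagger,J(f^\dagger),t)\le\Gamma(\lambda,t)+\lambda\psi(\lambda).$$
By Theorem 3.1(a), the first inequality also applies to $\hat f$. Insert $R(\hat f)\le12Q_\ell(t)$. $\square$

As an explicit example we take a nonlinear, discrete analogue of the Hilbert scale setting in [20]. On $\mathbb R^p$ define $(f,g)_\nu=\sum_i i^{r\nu}f_ig_i$, with $r>1$, and let $J(f)=\|f\|_1^2$, where $\|f\|_\nu^2=(f,f)_\nu$. Let $X\subset\mathbb R^p$ be closed and invariant under multiplication of the coordinates by factors in $[0,1]$. Suppose that, for some $c_1,c_2>0$,
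$$c_1\|f-g\|_0\le|F(f)-F(g)|\le c_2\|f-g\|_0\qquad\text{for }f,g\in X.$$

**Corollary 5.3** *In the white noise case, suppose $\|f^\dagger\|_\beta\le b$ with $0<\beta\le2$, and let*
$$\Delta_*=b^2\big(\sigma^2/(nb^2)\big)^{\beta r/(\beta r+1)}+\sigma^2\ell/n .$$
*There are $c,C>0$, depending only on $r$, $c_1$ and $c_2$, such that if $\Delta_*\le c\sigma^2$, then with probability at least $1-\alpha-2e^{-n/11}$,*
$$\|\hat f-f^\dagger\|_\nu^2\le Cb^2(\Delta_*/b^2)^{1-\nu/\beta}\qquad\text{for all }0\le\nu\le\min\{1,\beta\}.$$

*Proof.* For $\lambda>0$ define $u\in X$ by $u_i=f_i^\dagger/(1+\lambda i^r)$. Since $(z/(1+z))^2\le z^a$ for $z>0$ and $0\le a\le2$,
$$\|u-f^\dagger\|_\nu^2\le b^2\lambda^{\beta-\nu}\quad(0\le\nu\le\beta),\qquad\|u\|_2^2\le b^2\lambda^{\beta-2}. \tag{5.2}$$
The constraint $J(u+h)\le J(u)$ reads $\|h\|_1^2+2(u,h)_1\le0$.

We use the Sudakov–Fernique inequality [25]: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. With $\zeta\sim N(0,I_p)$, it gives
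$$\begin{aligned}N(F(u),J(u),t)&\le E\sup_{h\in\mathbb R^p}\Big\{\frac{2c_2t}{\sqrt n}\,\zeta^Th-c_1^2\big[\|h\|_0^2+\lambda\|h\|_1^2+2\lambda(u,h)_1\big]\Big\}\\&\le\frac{c_2^2t^2}{c_1^2n}\sum_i\frac1{1+\lambda i^r}+c_1^2\lambda^2\|u\|_2^2 .\end{aligned}$$
Hence $Q(t)\le C(b^2\lambda^\beta+t^2n^{-1}\lambda^{-1/r})$. Taking $\lambda^{\beta+1/r}=\sigma^2/(nb^2)$, we get $Q_\ell(t)\le C\Delta_*t^2/\sigma^2$ for $t\ge\sigma$. So C2 holds if $c$ is small, and Theorem 4.1 gives $\Delta\le C\Delta_*$.

The rest is deterministic, along the lines of [13]. By (3.2) and (3.5), $\Delta>0$. Choose a new $\lambda$ with $c_2^2b^2\lambda^\beta=2\Delta/5$, and let $h=\hat f-u$. Then $R(u)\le2\Delta/5$, so Theorem 3.1(b) gives $J(\hat f)\le J(u)$ and $\|h\|_0^2\le Cb^2\lambda^\beta$. Therefore
$$\|h\|_1^2\le2\|u\|_2\|h\|_0\le Cb^2\lambda^{\beta-1}.$$
By Hölder's inequality, $\|h\|_\nu^2\le Cb^2\lambda^{\beta-\nu}$ for $0\le\nu\le1$. Combine this with (5.2) and $\Delta\le C\Delta_*$. $\square$

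For fixed $\sigma$, $b$ and $\alpha$, the rate is $n^{-(\beta-\nu)r/(\beta r+1)}$, uniformly in $p$. This is the minimax rate of the corresponding linear sequence model [5]. The range $\beta<1$, where the penalty oversmooths, is included.

### 5.2 Necessity of the restrictions

Fix $\alpha<1/4$, and call a method *reliable* if $J(\hat f)\le J(f^\dagger)$ with probability at least $1-\alpha$. In the examples, $X\subset\mathbb R^n$ and $F$ is the identity.

**The increased noise level and the overfit term.** Let $S=\{z:|z|=1\}$ and $|v|=n^{-1/4}$. Let $X=\{0\}\cup(v+aS)\cup bS$ with $a,b=O(n^{-1/2})$, and let $J$ be 1 on $bS$ and 0 elsewhere. Take $f^\dagger=0$ and independent $N(0,t^2)$ errors, with $t$ fixed. The best fits in the two spheres reduce the mean square residual below $\hat\sigma^2$ by
$$\hat\sigma^2-(|y-v|-a)^2=2at-n^{-1/2}+O_P(n^{-3/4})$$
and
$$\hat\sigma^2-(|y|-b)^2=2bt+O_P(n^{-1}).$$

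First take $2a=n^{-1/2}+n^{-2/3}$, $b=n^{-2/3}$ and $t=1$. With probability tending to 1, $f_\rho$ lies in $v+aS$ for $\rho<1$ and in $bS$ for $\rho\ge1$. So any reliable choice of $\rho$ has $R\sim n^{-1/2}$ with probability at least $1-\alpha-o(1)$, while $\overline R_{\min}=O_P(n^{-2/3})$. Thus no parameter choice satisfies (1.2) in general with $K=1$.

Next take $a=n^{-1/2}$ and $b=2a$. For $t=1$ a reliable choice again has $R\sim n^{-1/2}$. But for every fixed $t\ge1$, $\inf_\rho R(f_\rho)\le4/n$ with probability tending to 1. Thus $\overline R$ cannot be replaced by $R$ in the definition of $m$. In both cases $X$ has diameter $O(n^{-1/4})$, so C3 holds for large $n$.

**Condition C3.** Let $X=\mathbb R^n$ and $J(f)=|f|^2$. A method that is reliable at $f^\dagger=0$ for white noise of every level returns 0 with probability at least $1-\alpha$ when $y\sim N(0,(1+b^2)I)$. This is also the law of the data when $\sigma=1$ and $f^\dagger$ is drawn from $N(0,b^2I)$. The loss is then of order $b^2$, whereas $m(t)\le4t^2$ because $\overline R(y)=2\hat\sigma^2$. Letting $b\to\infty$ shows that (1.2) needs a condition of this kind.

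**The assumptions on the errors.** Let $X$ consist of the multiples of $\mathbf 1=(1,\dots,1)^T$, with $J(f)=|f|$. Then $Q(t)\le t^2/n$. Data with $f^\dagger=0$ and $N(0,I+\mathbf 1\mathbf 1^T)$ errors have the same law as data with $N(0,I)$ errors and $f^\dagger$ a standard normal multiple of $\mathbf 1$. So a method that is reliable under every covariance matrix has loss of order 1, rather than $1/n$, for some $f^\dagger$ under white noise. Some information such as $\gamma$ is therefore needed.

Bounded fourth moments, which suffice in the linear setting of [20], are not enough here. Let $X$ consist of 0 and the vectors $\pm n^{1/4}e_i$, where the $e_i$ are the coordinate vectors, with $J(f)=|f|$. For $h$ fixed, $E\exp(n(2t\langle\xi,h\rangle-|h|^2)/(2t^2))=1$, so $Q(t)\le2t^2n^{-1}\log(2n+1)$. Let each error be standard normal plus, independently with probability $1/n$, an outlier $\pm n^{1/4}$ of random sign. These errors are independent and have bounded fourth moments, and exactly one outlier occurs with probability at least $1/e$. Consider a method that is reliable for them at $f^\dagger=0$. For some nonzero $f^\dagger$ under $N(0,I)$ errors, it must return 0 with probability at least $1-e\alpha$. Its loss is then $n^{-1/2}$, rather than the $O(n^{-1}\log n)$ given by Theorem 4.1.

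## References

[1] Y. Baraud, C. Giraud and S. Huet, Estimator selection in the Gaussian setting, *Ann. Inst. H. Poincaré Probab. Statist.* 50 (2014), 1092–1119.

[2] P. L. Bartlett, Fast rates for estimation error and oracle inequalities for model selection, *Econometric Theory* 24 (2008), 545–552.

[3] G. Blanchard, M. Hoffmann and M. Reiß, Optimal adaptation for early stopping in statistical inverse problems, *SIAM/ASA J. Uncertain. Quantif.* 6 (2018), 1043–1075.

[4] S. G. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, *J. Funct. Anal.* 163 (1999), 1–28.

[5] L. Cavalier, Nonparametric statistical inverse problems, *Inverse Problems* 24 (2008), 034004.

[6] S. Chatterjee, A new perspective on least squares under convex constraint, *Ann. Statist.* 42 (2014), 2340–2381.

[7] D. L. Donoho, De-noising by soft-thresholding, *IEEE Trans. Inform. Theory* 41 (1995), 613–627.

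[8] K. Frick, P. Marnitz and A. Munk, Shape-constrained regularization by statistical multiresolution for inverse problems: asymptotic analysis, *Inverse Problems* 28 (2012), 065006.

[9] D. A. Girard, A fast 'Monte-Carlo cross-validation' procedure for large least squares problems with noisy data, *Numer. Math.* 56 (1989), 1–23.

[10] M. Grasmair, M. Haltmeier and O. Scherzer, The residual method for regularizing ill-posed problems, *Appl. Math. Comput.* 218 (2011), 2693–2710.

[11] C. Gu, *Smoothing Spline ANOVA Models*, Springer, 2002.

[12] R. van Handel, On the subgaussian comparison theorem, preprint, 2025.

[13] B. Hofmann and P. Mathé, Tikhonov regularization with oversmoothing penalty for non-linear ill-posed problems in Hilbert scales, *Inverse Problems* 34 (2018), 015007.

[14] T. Jahn, Noise level free regularisation of general linear inverse problems under unconstrained white noise, arXiv:2207.05997.

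[15] T. Jahn and M. Kirilin, Convergence of generalized cross-validation with applications to ill-posed integral equations, arXiv:2506.14558.

[16] Q. Jin, Hanke–Raus heuristic rule for variational regularization in Banach spaces, *Inverse Problems* 32 (2016), 085008.

[17] V. Koltchinskii, Local Rademacher complexities and oracle inequalities in risk minimization, *Ann. Statist.* 34 (2006), 2593–2656.

[18] T. Liang, A. Rakhlin and K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, *Proc. Conference on Learning Theory*, 2015.

[19] M. A. Lukas, Robust generalized cross-validation for choosing the regularization parameter, *Inverse Problems* 22 (2006), 1883–1902.

[20] M. A. Lukas, Strong robust generalized cross-validation for choosing the regularization parameter, *Inverse Problems* 24 (2008), 034006.

[21] P. Massart, *Concentration Inequalities and Model Selection*, Springer, 2007.

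[22] V. A. Morozov, On the solution of functional equations by the method of regularization, *Soviet Math. Dokl.* 7 (1966), 414–417.

[23] J. Tan and V. Syrgkanis, Adaptive estimation and inference in conditional moment models via the discrepancy principle, arXiv:2603.01337.

[24] R. A. Vitale, The Wills functional and Gaussian processes, *Ann. Probab.* 24 (1996), 2172–2178.

[25] R. A. Vitale, Some comparisons for Gaussian processes, *Proc. Amer. Math. Soc.* 128 (2000), 3043–3046.

[26] G. Wahba, Practical approximate solutions to linear operator equations when the data are noisy, *SIAM J. Numer. Anal.* 14 (1977), 651–667.

[27] M. J. Wainwright, Wild refitting for black box prediction, preprint, 2025.

[28] F. Weidling, B. Sprung and T. Hohage, Optimal convergence rates for Tikhonov regularization in Besov spaces, *SIAM J. Numer. Anal.* 58 (2020), 21–47.

[29] F. Werner and B. Hofmann, Convergence analysis of (statistical) inverse problems under conditional stability estimates, *Inverse Problems* 36 (2020), 015004.
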